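# Likelihood Ratio Analysis Method Without Tightness Conditions for Monotone Models in Any Dimension (with Application to Poissonian Smooth Change-Planes)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Ibragimov–Khasminskii method needs no separate control of the trajectories of the likelihood ratio in monotone models. In these models the parameter has any finite dimension, and each observation is driven by a quantity that is monotone along every line of the parameter space. They include Poisson processes with monotone fronts, regressions with arbitrary monotone links and some dependent fields. Convergence of the experiments to a continuous limit then implies convergence of the local suprema of the likelihood ratio, and in dimension one it controls the Skorokhod $M_1$ modulus. Together with growth bounds on Hellinger distances, this yields the limiting behavior and the moments of the maximum likelihood estimator. For a Poissonian smooth change-plane in dimension $d$, we also prove that the squared Hellinger error of this estimator is of the optimal order $d$, uniformly in the sample size, the design and the shape of the transition. Finally, we treat the smooth change-point model when the length of the transition is unknown.

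## 1 Introduction

The likelihood ratio analysis method of Ibragimov and Khasminskii (1981) derives the behavior of estimators from that of the normalized likelihood ratio
$$Z_n(u)=\frac{L(\theta+\varphi_nu,X^{(n)})}{L(\theta,X^{(n)})}.$$
For the Bayesian estimators (BEs), it requires convergence of finite-dimensional distributions and some bounds on Hellinger distances. The maximum likelihood estimator (MLE) requires more, because a narrow peak of $Z_n$ can attract it while being invisible in finite-dimensional distributions. Such peaks are traditionally excluded by proving tightness in the uniform or in the Skorokhod $J_1$ topology (see Kutoyants (1998) for Poisson processes).

Neither topology suits the fast regime of the smooth change-point model of Amiri and Dachian (2021), where continuous likelihood ratios have a discontinuous limit. Amiri and Dachian (2026) therefore extended the method, for a scalar parameter, to the topology $M_1$. Their theorem assumes a bound on the $M_1$ modulus of continuity, which they verify in their model by using the common direction of all steep transitions.

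For a vector parameter, discontinuous limits have been treated model by model, for instance by Chernozhukov and Hong (2004) and Kang et al. (2022). In the source localization problem of Farinetto et al. (2020), the theorems concern only the BEs. The standard situation in which no argument on trajectories is needed is that of concave log-likelihoods, thanks to the convexity lemma (Pollard, 1991; Knight, 1999). Change-point and cusp log-likelihoods are far from concave.

The main contribution of this paper is a counterpart of the convexity lemma in which monotonicity replaces concavity. If a sequence of monotone models converges, in Le Cam's sense, to a Hellinger-continuous experiment, then the supremum of $Z_n$ over any compact box is approximated by its maximum over a fixed finite set (Theorem 3). We assume no smoothness, no particular rate and no particular form of the limit. The properties of the MLE follow (Theorem 5).

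The proof uses negative correlation between upward and downward moves of the likelihood, cuttings from computational geometry, and a general position argument for polytopes. The first ingredient has a probabilistic predecessor in Louhichi and Rio (2011), who deduce $M_1$ convergence of sums of associated variables from finite-dimensional convergence.

Our second contribution is non-asymptotic. Suppose that a Poisson intensity makes a monotone transition, of arbitrary shape, across a surface belonging to an arbitrary $d$-dimensional linear space. We prove that the MLE attains the minimax rate up to a constant depending only on the bounds of the intensity (Theorem 10). For an abrupt transition, its $L^1$ error is of order $d/n$. In comparison, Mukherjee et al. (2021) obtain $(d/n)\ln(n/d)$ in change-plane regression. For half-spaces under completely arbitrary designs such a logarithm is unavoidable (Massart and Nédélec, 2006), and its removal has relied on special designs, such as log-concave ones (Balcan and Long, 2013). Here it is enough that one coordinate be spread evenly. The reason is the Blaschke–Santaló inequality.

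The paper is organized as follows. Section 2 introduces monotone models and states the general theorems. Section 3 develops the tools and completes the proofs. Section 4 contains the applications, to change-planes and to transitions of unknown length, and Section 5 discusses what remains open.

## 2 Likelihood ratio analysis of monotone models

Throughout, $|u|$ is the maximum norm, and a *box* is a product of closed intervals with nonempty interior. The letters $c,C$ denote positive constants which may change from line to line, and $C_d$ denotes a constant depending only on $d$. Densities are jointly measurable and probability spaces are complete.

### 2.1 Monotone models

**Definition 1.** A real function $f$ on a convex subset of $\mathbb R^d$ is *monotone* if its restriction to every segment is monotone. Equivalently, the sets $\{f\ge s\}$ and $\{f<s\}$ are convex for all $s$.

The direction of monotonicity may depend on the segment. Typical examples are $F(\langle x,\theta\rangle)$ and $(\theta,\delta)\mapsto F((t-\theta)/\delta)$, with $F$ monotone on $\mathbb R$. On a polytope, a monotone function attains its extreme values at vertices.

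**Definition 2.** A model indexed by a compact box $\Theta\subset\mathbb R^d$ is *monotone* if the observation consists of finitely many independent blocks, each of one of the following types.

* **Type I.** A Poisson process on an arbitrary space, with an integrable intensity $p(\theta,x)$ which is monotone in $\theta$ for every $x$.
* **Type II.** A random element with a density $p(\theta,x)$ which is monotone in $\theta$ for every $x$.
* **Type III.** A random element with a density $p(\theta,x)=q_{\eta(\theta)}(x)$. Here $\eta$ is monotone, and the densities $q_s(x)>0$ are indexed by an interval and are càdlàg in $s$. Moreover, for some partial order on the sample space, $q_t/q_s$ is increasing whenever $s<t$, and any two increasing events are nonnegatively correlated under each $q_s$.

Type I contains the smooth change-point model. Type II contains binary regression with a random design and any monotone link.

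On the real line, increasing events are always nonnegatively correlated. So type III contains the observations $h_i(\langle x_i,\theta\rangle)+\varepsilon_i$ with fixed $x_i$, any monotone $h_i$ and errors having a positive log-concave density. It also contains generalized linear models with any monotone link. By the inequality of Fortuin et al. (1971), a block of type III can even be a whole ferromagnetic Ising field whose external field increases with $s$ at each site.

Now consider a sequence of monotone models, in which everything except $d$ may depend on $n$. Let $\theta$ be the true value, let $\varphi_n$ be invertible matrices, and use the local parameter $u\in\mathbb U_n=\varphi_n^{-1}(\Theta-\theta)$. We suppose that there is a box $\mathbb U$, possibly unbounded, with which $\mathbb U_n$ coincides on each bounded set for large $n$. Probabilities are computed under $u=0$, and we often omit the index $n$.

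Let $(\mathscr X,\mu)$ be the disjoint union of the spaces on which the densities and intensities are defined, with their $\sigma$-finite reference measures. Writing these functions in the local parameter, put $g(u,x)=\sqrt{p(u,x)}$ and
$$H_n(u,v)=\int\bigl(g(u,\cdot)-g(v,\cdot)\bigr)^2d\mu,\qquad b_n(u,v)=-\ln\int\sqrt{d\mathbf P_u\,d\mathbf P_v}.$$
Both quantities are sums over the blocks. We have $H_n\le2b_n$, with equality for Poisson processes.

### 2.2 Convergence of the likelihood ratio

We use the following conditions, each of which involves only finitely many parameter values at a time.

* $(\mathcal C_1)$ The finite-dimensional distributions of $Z_n$ converge to those of a process $Z$ on $\mathbb U$.
* $(\mathcal C_2)$ For every compact $K\subset\mathbb U$,
$$\lim_{h\to0}\ \sup_{u,v\in K,\ |u-v|\le h}\ \limsup_{n\to\infty}b_n(u,v)=0.$$
* $(\mathcal C_3)$ There exist $c,C,\gamma>0$ such that, for all $n$ and $u,v\in\mathbb U_n$,
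$$H_n(0,u)\ge c|u|^\gamma-C,\qquad b_n(u,v)\le C(1+|u|+|v|)^C.$$

The first two conditions hold whenever the experiments converge weakly to a Hellinger-continuous experiment. In particular, $(\mathcal C_2)$ follows from $(\mathcal C_1)$ if $Z$ is continuous in probability and $\mathbf EZ(u)=1$ for all $u$. Indeed, Fatou's lemma gives
$$\liminf_n e^{-b_n(u,v)}\ge\mathbf E\sqrt{Z(u)Z(v)}\ge1-\tfrac12\mathbf E|Z(u)-Z(v)|,$$
and $Z$ is continuous in $L^1$ by Scheffé's lemma.

For a function $f$ on an interval $K$, the $M_1$ modulus $\omega_h^{(M_1)}(f;K)$ is the supremum of the distances from $f(u)$ to the segment $[f(u'),f(u'')]$, over points of $K$ satisfying $u-h\le u'\le u\le u''\le u+h$.

**Theorem 3.** *Consider a sequence of monotone models satisfying $(\mathcal C_2)$. Let $K\subset\mathbb U$ be a compact box and let $\varepsilon>0$. Then $\sup_KZ_n=O_{\mathbf P}(1)$, and:*

*(i) there exists $h_0>0$ such that every finite set $\mathbb G\subset K$ meeting all open balls of radius $h_0$ contained in $K$ satisfies*
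$$\limsup_{n\to\infty}\mathbf P\Bigl(\sup_KZ_n^{1/2}>\max_{\mathbb G}Z_n^{1/2}+\varepsilon\Bigr)\le\varepsilon;$$

*(ii) if $d=1$, then $\displaystyle\lim_{h\to0}\limsup_{n\to\infty}\mathbf P\bigl(\omega_h^{(M_1)}(Z_n;K)>\varepsilon\bigr)=0$.*

Assertion (ii) is the local tightness property that Amiri and Dachian (2026) derive from their hypothesis on the modulus. The proof is given in Section 3.4.

**Remark 4.** Neither hypothesis can be dropped. The intensity
$$n\bigl(1+\mathbb 1_{\{t\ge\theta\}}+\mathbb 1_{\{\theta\le t<\theta+n^{-2}\}}\bigr)$$
is unimodal in $\theta$ and has the same limit experiment as a pure change-point. Yet its last term multiplies the likelihood by $3/2$ whenever $\theta$ is an event time.

As to $(\mathcal C_2)$, take one observation $Y\sim\mathcal N(\min\{(nu)_+,1\},1)$. The limiting likelihood takes two values, and $\sup Z_n$ exceeds both when $0<Y<1$.

### 2.3 Deducing the asymptotic properties of the MLE

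The normalized MLE $\hat u_n=\varphi_n^{-1}(\hat\theta_n-\theta)$ is any measurable point such that the supremum of $Z_n$ over each of its neighborhoods equals $\sup Z_n$. Let $\mathbb D$ be the set of rational interior points of $\mathbb U$, and put
$$Z^*(u)=\lim_{h\downarrow0}\ \sup\{Z(v):v\in\mathbb D,\ |v-u|<h\}.$$
Denote by $\mathscr M$ the set of maximizers of this upper semicontinuous function.

**Theorem 5.** *Consider a sequence of monotone models.*

*(i) Suppose $(\mathcal C_1)$, $(\mathcal C_2)$ and $\hat u_n=O_{\mathbf P}(1)$. Then $\sup Z_n\Longrightarrow\sup Z^*$, the set $\mathscr M$ is almost surely nonempty, and for every closed set $F$,*
$$\limsup_n\mathbf P(\hat u_n\in F)\le\mathbf P(\mathscr M\cap F\ne\varnothing).\tag{1}$$
*If a continuous function $f$ is almost surely constant on $\mathscr M$, then $f(\hat u_n)$ converges in distribution to its value there. In particular, if $\mathscr M=\{\hat u\}$ almost surely, then $\hat u_n\Longrightarrow\hat u$.*

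*(ii) Under $(\mathcal C_3)$, we have $\mathbf P(|\hat u_n|>R)\le Ce^{-cR^\gamma}$ for all $n$ and $R>0$. Thus $\hat u_n=O_{\mathbf P}(1)$, and all its powers are uniformly integrable.*

*Proof of (i).* Let $K,K'$ be finite unions of compact boxes in $\mathbb U$. By $(\mathcal C_1)$ and Theorem 3,
$$\Bigl(\sup_KZ_n,\ \sup_{K'}Z_n\Bigr)\Longrightarrow\Bigl(\sup_{K\cap\mathbb D}Z,\ \sup_{K'\cap\mathbb D}Z\Bigr).$$
Since $\hat u_n=O_{\mathbf P}(1)$, the global suprema also converge.

Let $F\subset\mathbb U$ be compact and let $K$ be a neighborhood of $F$ in $\mathbb U$. For large $n$, the event $\hat u_n\in F$ implies $\sup_KZ_n\ge\sup_{K'}Z_n$. Hence the left-hand side of (1) is at most $\mathbf P(\sup_{K\cap\mathbb D}Z\ge\sup_{K'\cap\mathbb D}Z)$. As $K'\uparrow\mathbb U$ and $K\downarrow F$, these events decrease to $\{\max_FZ^*=\sup Z^*\}$.

This proves (1) for compact sets, and tightness of $\hat u_n$ extends it to closed sets. The choice $F=\mathbb U$ shows that $\mathscr M\neq\varnothing$. Applying (1) to the preimages of closed sets under $f$ gives the remaining assertions. ∎

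Assertion (ii) is proved in Section 3.5.

## 3 Some tools for the study of monotone models

We regard the observation as a finite random collection $X$ of points of $\mathscr X$, with mean measure $m=p(0,\cdot)\mu$. Let $\|\cdot\|$ be the norm of $L^2(m)$, and put
$$\zeta_u=\frac{g(u,\cdot)}{g(0,\cdot)},\qquad\pi(f)=\sum_{x\in X}f(x)-\int f\,dm.$$
Then $\|\zeta_u-\zeta_v\|^2\le H(u,v)$ and
$$\ln Z_n^{1/2}(u)=\sum_{x\in X}\ln\zeta_u(x)-\int(\zeta_u-1)\,dm-\tfrac12H(0,u).\tag{2}$$
Indeed, the last two terms add up to $-\frac12\int(p(u,\cdot)-p(0,\cdot))\,d\mu$.

Since $X$ is a superposition of independent single points and Poisson processes, nonnegative functions satisfy
$$\mathbf E\sum_{\substack{x_1,\dots,x_j\in X\\ \text{distinct}}}f(x_1,\dots,x_j)\le\int f\,dm^{\otimes j},\qquad\mathbf E\prod_{x\in X}f(x)\le\exp\int(f-1)\,dm.\tag{3}$$
The second inequality yields Bernstein's inequality: $|\pi(f)|\le\sqrt{2y}\,\|f\|+y\sup|f|$ with probability at least $1-2e^{-y}$.

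### 3.1 Moduli of increase and decrease in blocks of type III

Fix a block of type III and write $b(s,t)=-\ln\int\sqrt{q_sq_t}\,d\mu$. Let $J$ be a relatively compact subinterval of its index set, and put
$$G_J=\sup_{s\in J}\sqrt{q_s},\qquad\omega_J^\pm=\sup_{s\le t\text{ in }J}\bigl(\sqrt{q_t}-\sqrt{q_s}\bigr)_\pm,\qquad V_J=\min\{\omega_J^+,\omega_J^-\}.$$
The quantities $\omega_J^\pm$ are the moduli of increase and decrease of Amiri and Dachian (2026), taken over the whole of $J$. The function $s\mapsto\sqrt{q_s}$ is within $V_J$ of a monotone function, namely its running maximum or its running minimum.

**Lemma 6.** *We have $b(s,t)\ge b(s,a)+b(a,t)$ for $s<a<t$. If $b\le\beta$ on $J\times J$, then for all $y>0$,*
$$\int(V_J-yG_J)_+^2\,d\mu\le C\beta^2/y^2.\tag{4}$$
*If moreover $\beta\le1$, then $\int(\operatorname{osc}_J\sqrt q)^2d\mu\le C\beta$. The constants are universal.*

*Proof.* The ratio $\sqrt{q_s/q_a}$ is decreasing and the ratio $\sqrt{q_t/q_a}$ is increasing. They are therefore nonpositively correlated under $q_a$, which is the first assertion.

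Let $\rho$ be the distance from $\sqrt{q_a}$ to the segment $[\sqrt{q_s},\sqrt{q_t}]$. If $\rho>y\sqrt{q_a}$, the two ratios are both above $1+y$ or both below $1-y$. Each case is the intersection of an increasing and a decreasing event. By Chebyshev's inequality, their total probability under $q_a$ is at most $4b(s,a)b(a,t)/y^4\le b(s,t)^2/y^4$. Integrating this tail bound gives
$$\int(\rho-y\sqrt{q_a})_+^2\,d\mu\le b(s,t)^2/y^2.\tag{5}$$

We pass from triples to the interval by chaining, in the spirit of Avram and Taqqu (1989). Let $S\subset J$ be finite and put $\chi(s)=b(\min S,s)\in[0,\beta]$. Then $b(s,t)\le\chi(t)-\chi(s)$ for $s<t$. Points with the same value of $\chi$ have the same density almost everywhere, so we may assume that $\chi$ is injective on $S$.

Group the points of $S$ according to which of the $2^j$ dyadic subintervals of $[0,\beta]$ contains $\chi(s)$. Let $S_j$ consist of the first and last points of each group. We obtain $S_{j+1}$ from $S_j$ by inserting, one at a time, at most two points in each group. An inserted point and its two current neighbors $s<t$ form a triple with $b(s,t)\le2^{-j}\beta$. Let $\rho_j$ be the largest of the corresponding distances $\rho$, of which there are at most $2^{j+1}$.

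Build a monotone approximation of $\sqrt q$ by starting with its values on $S_0$. At each inserted point $a$, project $\sqrt{q_a}$ onto the segment between the approximating values at the two neighbors. Each level increases the uniform error by at most $2\rho_j$. Hence the analogue $V_S$ of $V_J$ on $S$ satisfies $V_S\le4\sum_j\rho_j$. With $y_j=2^{-j/4}y/32$, we get
$$(V_S-yG_J)_+\le4\sum_j(\rho_j-y_jG_J)_+.$$
By (5), the $j$-th term has $L^2(\mu)$ norm at most $C2^{-j/4}\beta/y$. Now let $S$ increase to a dense subset of $J$ containing the endpoints that belong to $J$. This gives (4).

For the last assertion, monotone convergence allows us to take $J=[s,t]$. Since $G_J\le\sqrt{q_s}+\sqrt{q_t}+V_J$, inequality (4) with $y=1/2$ yields $\int G_J^2\,d\mu\le C$. Since $\operatorname{osc}_J\sqrt q\le|\sqrt{q_t}-\sqrt{q_s}|+2V_J$, we conclude by using (4) with $y=\sqrt\beta$. ∎

### 3.2 Cuttings

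The next lemma is a version of the random sampling construction of Clarkson (1987).

**Lemma 7.** *Let $K\subset\mathbb R^d$ be a closed simplex. Let $\chi(u,\omega)$ be monotone in $u\in K$, with $\int\operatorname{osc}_K\chi\,d\nu\le M$ for a $\sigma$-finite measure $\nu$. For every $\varepsilon>0$, the simplex $K$ is the union of at most $(2+M/\varepsilon)^{C_d}$ relatively open simplices $\Delta$ satisfying $\int\operatorname{osc}_\Delta\chi\,d\nu\le\varepsilon$.*

*Proof.* We use induction on $\dim K$, the case of a point being trivial, and work in the affine hull of $K$. The oscillation of $\chi(\cdot,\omega)$ on $\Delta$ is the Lebesgue measure of the levels $s$ for which $\Delta$ meets both $\{\chi(\cdot,\omega)\ge s\}$ and its complement.

If these two convex sets both meet the interior of $K$, they are separated by a unique hyperplane. An open simplex in $K$ then meets both sets exactly when it meets this hyperplane. Thus $d\nu\,ds$ induces a measure on hyperplanes, of total mass at most $M$, and $\int\operatorname{osc}_\Delta\chi\,d\nu$ is the mass of the hyperplanes meeting the open simplex $\Delta$.

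If the total mass is at most $\varepsilon$, keep $K$ itself. Otherwise, draw $N$ independent hyperplanes from the normalized measure. They divide $K$ into polytopes, which we triangulate without adding vertices. Each resulting simplex is specified by at most $j=d(d+1)$ hyperplanes, taken among those drawn and those bounding $K$, and its interior meets no drawn hyperplane. The probability that one of these interiors is met by a mass greater than $\varepsilon$ is therefore at most
$$(N+d+1)^j(1-\varepsilon/M)^{N-j}.$$
This is less than $1$ for $N=\lceil C_d(2+M/\varepsilon)^2\rceil$, so we can fix a favorable draw. In both cases, we keep the interiors of the simplices and apply the induction hypothesis to their facets. ∎

For a box or a simplex $\Delta$, let $W_\Delta(x)$ be the oscillation of $g(\cdot,x)$ on $\Delta$. In a block of type III, we take instead the oscillation of $\sqrt{q_s(x)}$ on the smallest interval containing $\eta(\Delta)$, which is at least as large. For a polytope $K$, let $b_n(K)$ be the sum of $b_n(v,v')$ over all pairs of its vertices.

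**Proposition 8.** *In a monotone model:*

*(i) if $K$ is a compact box and $b_n(K)\le1$, then $\int W_K^2\,d\mu\le Cb_n(K)$;*

*(ii) if $K$ is a polytope with at most $4d$ facets and $0<\varepsilon\le1$, then $K$ is the union of at most $(2+b_n(K)/\varepsilon)^{C_d}$ relatively open simplices satisfying $\int W_\Delta^2\,d\mu\le\varepsilon^2$.*

*Proof.* For $x$ in a block of type I or II, put $\chi(u,x)=(g(u,x)-\min_Kg(\cdot,x))^2$ and use the measure $\mu$. Represent each block $i$ of type III by one atom of unit mass, with $\chi(u,i)=b(\min_K\eta_i,\eta_i(u))$ computed in that block. Call the resulting measure $\nu$.

These functions are monotone. Their extreme values are attained at vertices, so $\int\operatorname{osc}_K\chi\,d\nu\le2b_n(K)$. For types I and II we have $W_\Delta^2\le\operatorname{osc}_\Delta\chi$. Together with Lemma 6, this gives
$$\int W_\Delta^2\,d\mu\le C\int\operatorname{osc}_\Delta\chi\,d\nu\tag{6}$$
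whenever $\operatorname{osc}_\Delta\chi(\cdot,i)\le1$ for all blocks $i$ of type III. Assertion (i) follows. For (ii), triangulate $K$ without adding vertices and apply Lemma 7 with $\varepsilon^2/C$. ∎

### 3.3 A chaining bound

We need the following form of the argument of Ossiander (1987).

**Lemma 9.** *Let $\mathscr F$ be a class of functions with $\|f\|\le\sigma$ and $|f|\le B$, and let $L\ge1$. Suppose that for every $k\ge0$, the class splits into at most $e^{L(k+1)}$ parts, in each of which $|f-f'|\le w$ for a function $w$ with $\|w\|\le2^{-k}\sigma$. Then, with probability at least $1-e^{-L}$,*
$$\sup_{f\in\mathscr F}|\pi(f)|\le C(\sigma\sqrt L+BL).$$

*Proof.* By refining, we may take the partitions nested, with at most $e^{L(k+1)^2}$ parts at level $k$. Let $f_k$ be a fixed representative of the part containing $f$, and let $w_k$ be its bound. We may assume $2B\ge w_0\ge w_1\ge\cdots$. Put
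$$y_k=4L(k+2)^2,\qquad a_k=2^{-k}\sigma/\sqrt{y_k},\qquad a_{-1}=2B,\qquad\tau=\min\{k:w_k>a_k\}.$$
Then
$$f=f_0+\sum_{k\ge0}(f_{k+1}-f_k)\mathbb 1_{\{\tau>k\}}+\sum_{k\ge0}(f-f_k)\mathbb 1_{\{\tau=k\}},$$
and
$$\bigl|\pi\bigl((f-f_k)\mathbb 1_{\{\tau=k\}}\bigr)\bigr|\le\pi\bigl(w_k\mathbb 1_{\{\tau=k\}}\bigr)+2\|w_k\|^2/a_k.$$
As $f$ varies, there are at most $2e^{L(k+2)^2}$ functions $(f_{k+1}-f_k)\mathbb 1_{\{\tau>k\}}$ and $w_k\mathbb 1_{\{\tau=k\}}$. Each is bounded by $a_{k-1}$ and has norm at most $2^{-k}\sigma$. Apply Bernstein's inequality to them with $y=y_k$, and to the functions $f_0$ with $y=y_0$. Summing over $k$ gives the result. ∎

### 3.4 Proof of Theorem 3

By $(\mathcal C_2)$, we can subdivide $K$ and assume that $b_n(K)\le1$ for large $n$. For assertion (ii), we use overlapping subintervals.

Let $K_0\subset\mathbb U$ be a compact box containing $K$ and $0$. Every box of diameter at most $h$ in $K_0$ lies in a member of a fixed finite family of boxes of diameter at most $2h$. So $(\mathcal C_2)$ and Proposition 8(i) give
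$$\lim_{h\to0}\ \limsup_n\ \sup_{Q\subset K_0,\ \operatorname{diam}Q\le h}\int W_Q^2\,d\mu=0,\tag{7}$$
where $Q$ ranges over boxes. Summing oscillations over a finite subdivision, we also get $\int W_{K_0}^2d\mu\le M$ for some $M$ and all large $n$. The function $\Gamma=W_{K_0}/g(0,\cdot)$ thus satisfies $\|\Gamma\|^2\le M$ and $|\zeta_u-1|\le\Gamma$ on $K_0$.

Fix $\varepsilon\in(0,1)$. We say that an event is *likely* if its probability is at least $1-C\varepsilon$ for large $n$, with $C$ universal. None of the constants chosen below depends on $n$.

**Step 1: small points.** Let $0<\sigma<1/2$, and call a point $x$ *large* if $\Gamma(x)>\sigma$. By (2),
$$Z_n^{1/2}(u)=e^{S(u)}\prod_{x\in X\text{ large}}\zeta_u(x),\qquad S(u)=\pi(f_u)+a(u),\tag{8}$$
where $f_u=\mathbb 1_{\{\Gamma\le\sigma\}}\ln\zeta_u$ and
$$a(u)=\int_{\Gamma\le\sigma}(\ln\zeta_u-\zeta_u+1)\,dm-\int_{\Gamma>\sigma}(\zeta_u-1)\,dm-\tfrac12H(0,u).$$
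The Cauchy–Schwarz inequality gives $|a(u)-a(v)|\le4\sigma^{-1}\sqrt{MH(u,v)}$ on $K_0$.

We have $|f_u|\le2\sigma$ and $|f_u-f_v|\le2|\zeta_u-\zeta_v|$. By Proposition 8(ii), Lemma 9 applies to the class
$$\{f_u-f_v:u,v\in K,\ H(u,v)\le\sigma^2\}$$
with $L=C_d\ln(1/\sigma)$. It bounds $|\pi(f_u-f_v)|$ on this class by $C_d\,\sigma\ln(1/\sigma)$, with probability at least $1-\sigma$.

Fix $\sigma$ small enough and then use (7). For small $h$, it is likely that
$$|S(u)-S(v)|\le\varepsilon\quad\text{for all }u,v\in K\text{ with }|u-v|\le h.\tag{9}$$
At a fixed $u$, we have $\mathbf E\,\pi(f_u)^2\le4M$ and $|a(u)|\le4M/\sigma$. Also, $\mathbf E\sum_{x\in X}\Gamma(x)^2\le M$. Hence there is an integer $T$ for which the following is likely: there are at most $T$ large points, $1+\Gamma(x)\le T$ for all $x\in X$, and $e^S\le T$ on $K$. As $\varepsilon$ is arbitrary, this proves that $\sup_KZ_n=O_{\mathbf P}(1)$.

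From now on, put $\kappa=\varepsilon/(6T^{T+1})$.

**Step 2: each factor is locally almost monotone.** We claim that for small $h$ the following is likely: for every $x\in X$ and every box $Q\subset K$ of diameter at most $h$, the function $u\mapsto\zeta_u(x)$ is within $\kappa$ of a monotone function on $Q$. Only blocks of type III require a proof.

For such a block $i$, put $\chi_i(s)=b(\min_K\eta_i,s)$ on $[\min_K\eta_i,\max_K\eta_i]$. We have $\sum_i\max\chi_i\le1$. In particular, the affinities $e^{-\chi_i}$ are at least $1/e$, so
$$|\chi_i(\eta_i(u))-\chi_i(\eta_i(v))|\le e\sqrt{H(u,v)}.$$
Let $\beta>0$. By (7), for small $h$ and large $n$, each set $\eta_i(Q)$ lies in one of the intervals
$$J_{ij}=\{s:j\beta\le\chi_i(s)\le(j+2)\beta\},\qquad j\ge0.$$
The squares of the oscillations of $\chi_i$ on $J_{ij}$ sum, over all $i$ and $j$, to at most $4\beta$. By (4) and Chebyshev's inequality, outside an event of probability $C\beta/y^4$, all observed points of type III satisfy
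$$V_{J_{ij}}\le yG_{J_{ij}}+y\,g(0,\cdot)\le y(2+\Gamma)\,g(0,\cdot)\quad\text{for all }j.$$
The claim follows by taking $y=\kappa/(T+1)$ and then $\beta$ small.

Denote the monotone approximation on $Q$ by $\xi_x$. For types I and II it is $u\mapsto\zeta_u(x)$ itself. For type III it comes from the running maximum or minimum on the smallest interval containing $\eta_i(Q)$. It depends only on $x$ and $Q$, and on our likely event it takes values in $[0,T]$.

**Step 3: the large points create no narrow peak.** Fix $h\le1$ suitable for both steps, and split $K$ into finitely many boxes $Q$ of diameter at most $h$. For a level $l\in\kappa\mathbb Z\cap[0,T]$, let $\Pi(x,l)$ be the closure of the interior of $\{u\in Q:\xi_x(u)\ge l-3\kappa\}$. By separation, this set is empty or is the intersection of $Q$ with a closed half-space. Consequently, the polytopes
$$Q_0=Q,\qquad Q_j=Q\cap\Pi(x_1,l_1)\cap\dots\cap\Pi(x_j,l_j),\quad j\le T,$$
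have a bounded number of vertices.

Let $0<\rho<1$. Call a sequence of distinct large points $x_1,\dots,x_j\in X$, with $j\le T$, *bad* if for some box $Q$, some levels and some vertex $v$ of $Q_{j-1}$, the function $u\mapsto\zeta_u(x_j)$ oscillates by more than $\kappa$ on $Q\cap\{|u-v|\le\rho\}$.

The vertex $v$ does not depend on $x_j$. Integrating first over $x_j$ in (3), we see that the expected number of bad sequences is at most
$$C'\sup_{\operatorname{diam}Q'\le2\rho}\int W_{Q'}^2\,d\mu,$$
where $C'$ depends on neither $n$ nor $\rho$. By (7), we can fix $\rho$ such that it is likely that no sequence is bad.

Suppose that all our likely events occur. Take any $u\in K$ and a box $Q$ containing it. Let $x_1,\dots,x_k$ be the large points, and choose $l_j=\kappa\lfloor\xi_{x_j}(u)/\kappa\rfloor$. We show by induction that $Q_j$ contains $u$ and a homothetic copy of $Q$ with ratio $\rho^j$.

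Since $u\in Q_{j-1}$ and $\xi_{x_j}$ is monotone, some vertex $v$ of $Q_{j-1}$ satisfies $\xi_{x_j}(v)\ge l_j$. The sequence is not bad, so $\xi_{x_j}\ge l_j-3\kappa$ at all points of $Q$ within distance $\rho$ of $v$. The convex set $\{\xi_{x_j}\ge l_j-3\kappa\}$ thus has nonempty interior, and is therefore contained in $\Pi(x_j,l_j)$. It follows that $Q_j$ contains both $u$ and $v+\rho(Q_{j-1}-v)$, which completes the induction.

In particular, $Q_k$ contains an open ball of a fixed radius $h_0$, and hence has an interior point $u'\in\mathbb G$. At this point $\xi_{x_j}(u')\ge l_j-3\kappa$, so that $\zeta_{u'}(x_j)\ge\zeta_u(x_j)-6\kappa$ for all $j$. By (8) and (9),
$$Z_n^{1/2}(u)\le e^\varepsilon Z_n^{1/2}(u')+6\kappa T^{T+1}\le e^\varepsilon\max_{\mathbb G}Z_n^{1/2}+\varepsilon.$$
Since $\sup_KZ_n=O_{\mathbf P}(1)$ and $\varepsilon$ is arbitrary, assertion (i) follows.

**Step 4: the case $d=1$.** Cover $K$ by subintervals $I$ of length at most $4h$, with bounded overlap, so that every subinterval of length at most $2h$ lies in one of them. The functions $\chi$ of Proposition 8 are now monotone in the ordinary sense, so (6) gives $\sum_I\int W_I^2\,d\mu\le C$.

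By (3), the probability that two distinct factors $\zeta_u(x)$ both oscillate by more than $\kappa$ on the same interval is at most
$$\kappa^{-4}\sum_I\Bigl(\int W_I^2\,d\mu\Bigr)^2.$$
By (7), this is small for small $h$ and large $n$. So it is likely that on each $I$, all large factors but one are within $\kappa$ of constants, while the remaining one is within $\kappa$ of a monotone function.

By (8) and (9), $Z_n^{1/2}$ is then within $C\varepsilon(1+\sup_KZ_n^{1/2})$ of a monotone function on each $I$. This proves (ii) for $Z_n^{1/2}$. It holds for $Z_n$ because $\sup_KZ_n=O_{\mathbf P}(1)$. ∎

### 3.5 Proof of Theorem 5(ii)

Let $R$ be large. By Proposition 8(ii) and $(\mathcal C_3)$, the polytope $\mathbb U_n\cap[-2R,2R]^d$ is covered by at most $R^C$ simplices with $\int W_\Delta^2\,d\mu\le1$. Consider one which contains a point $v$ with $|v|\ge R$, and write $H=H_n(0,v)\ge cR^\gamma-C$.

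For $u\in\Delta$, we have $|\sqrt{H_n(0,u)}-\sqrt H|\le1$. Put
$$\bar\zeta=\zeta_v+W_\Delta/g(0,\cdot),\qquad E=\{\bar\zeta>2\},\qquad Y=\sum_{x\in X\cap E}\ln\bar\zeta(x)-\int_E(\bar\zeta-1)\,dm.$$
Then $m(E)\le(\sqrt H+1)^2$ and $\|\bar\zeta-\zeta_u\|\le2$, while $\mathbf Ee^Y\le1$ by (3). Using $\ln\zeta_u\le\zeta_u-1$ outside $E$ and $\zeta_u\le\bar\zeta$ on $E$, we obtain from (2)
$$\ln Z_n^{1/2}(u)\le\pi\bigl((\zeta_u-1)\mathbb 1_{E^c}\bigr)+Y-H/2+3\sqrt H+2.$$

Apply Lemma 9 to the first term with $B=1$, $\sigma=\sqrt H+1$ and $L=cH$, where $c$ is small. Proposition 8(ii) supplies the required partitions, because $H/\ln R$ is large. Thus, outside an event of probability $2e^{-cH}$, the first two terms are each at most $H/8$ for all $u\in\Delta$, and then $\sup_\Delta Z_n\le1/2$.

Sum over the simplices and over the radii $2^jR$. Since $Z_n(0)=1$, the assertion follows. ∎

## 4 Application to smooth change-point models for Poisson processes

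### 4.1 Smooth change-planes

Let $(\mathbb X,\nu)$ be a finite measure space and let $\phi:\mathbb X\to\mathbb R^d$ be integrable. We observe a Poisson process on $\mathbb X\times[0,\tau]$ with intensity $n\lambda_\theta$ with respect to $\nu(dx)\,dt$, where
$$\lambda_\theta(x,t)=\psi(x,t)+F\bigl(x,t-\langle\phi(x),\theta\rangle\bigr),\qquad\theta\in\Theta.$$
The function $F$ is bounded, and each $F(x,\cdot)$ is an arbitrary monotone function on $\mathbb R$. Put
$$D_x(z)=n\int_{\mathbb R}\bigl(F(x,t-z)-F(x,t)\bigr)^2dt,\qquad\mathcal D(u)=\int D_x\bigl(\langle\phi(x),u\rangle\bigr)\,\nu(dx).$$
We suppose that $1/A\le\lambda_\theta\le A$, that $\mathcal D(u)>0$ for $u\ne0$, and that
$$n\int_{\mathbb X}\int_0^\tau(\lambda_{\theta'}-\lambda_\theta)^2\,dt\,d\nu\ge\tfrac12\mathcal D(\theta'-\theta),\qquad\theta,\theta'\in\Theta.$$
The last condition holds, even without the factor $1/2$, when the transition stays inside the observation window. Under these assumptions,
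$$\frac{\mathcal D(\theta'-\theta)}{8A}\le H(\theta,\theta')\le\frac A4\,\mathcal D(\theta'-\theta).\tag{10}$$

If $dF_x$ is the variation measure of $F(x,\cdot)$, then
$$D_x(z)=n\iint\bigl(|z|-|s-s'|\bigr)_+\,dF_x(s)\,dF_x(s').$$
So $D_x$ is even and convex, and $B_R=\{\mathcal D\le R\}$ is a symmetric convex body. By the triangle inequality, $\sqrt{D_x}$ and $\sqrt{\mathcal D}$ are subadditive.

**Theorem 10.** *There exists a constant $C$, depending only on $A$, with the following properties.*

*(i) For all $\theta\in\Theta$ and $y>0$, with $\mathbf P_\theta$-probability at least $1-e^{-y}$,*
$$\ln\frac{L(\theta',X)}{L(\theta,X)}\le C(d+y)-\frac{\mathcal D(\theta'-\theta)}C\quad\text{for all }\theta'\in\Theta.$$
*On this event, $\mathcal D(\hat\theta_n-\theta)\le C^2(d+y)$.*

*(ii) If $\Theta$ contains a translate of $B_d$, then every estimator $\bar\theta$ satisfies*
$$\sup_{\theta\in\Theta}\mathbf P_\theta\bigl(\mathcal D(\bar\theta-\theta)>d/C\bigr)\ge1/2.$$

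For a jump of size $r$, we have $D_x(z)=nr^2|z|$. The $L^1(\nu)$ error of the estimated surface is then of order $d/(nr^2)$, whatever the functions $\phi$. For a linear transition of length $\delta$, the function $D_x(z)$ is comparable to $nr^2\min\{|z|,z^2/\delta\}$, so all regimes are covered by one bound.

The proof rests on the following lemma. A *cell* of a finite family of hyperplanes is a connected component of the complement of their union. The use of zonoids and volume products for random hyperplanes comes from stochastic geometry (Schneider and Weil, 2008).

**Lemma 11.** *Consider a random finite family of hyperplanes $\{u:\langle\phi(x),u\rangle=z\}$. Suppose that, for each $k$, the mean measure of its ordered $k$-tuples with linearly independent normals is at most $\bigl(\alpha|D_x'(z)|\,dz\,\nu(dx)\bigr)^{\otimes k}$. Then the expected number of cells meeting $B_R$ is at most $\bigl(C(1+\alpha R/d)\bigr)^d$, with $C$ universal.*

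*Proof.* We use two facts from convex geometry. First, the inequalities of Bourgain and Milman (1987) and of Blaschke–Santaló state that a symmetric convex body $K\subset\mathbb R^j$ and its polar satisfy
$$c^j/j!\le\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le C^j/j!.\tag{11}$$
Second, let $\Xi$ be the zonoid with support function $w\mapsto\frac12\int|\langle\phi,w\rangle|\,d\varrho$, where $\varrho$ is a measure on $\mathbb X$. For every convex body $K\subset\mathbb R^d$,
$$\operatorname{vol}(K+\Xi)=\sum_{k=0}^d\frac1{k!}\int[\phi_1,\dots,\phi_k]\,\operatorname{vol}_{d-k}(K|E)\,d\varrho^{\otimes k}.\tag{12}$$
Here $\phi_j=\phi(x_j)$, the bracket is the $k$-volume of the parallelepiped spanned by these vectors, $E$ is their orthogonal complement, and $K|E$ is the projection of $K$ onto $E$. The formula follows by adding segments one at a time and passing to the limit (see Schneider, 2014, Section 5.3).

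Write $B=B_R$. The number of cells meeting $B$ is at most the number of subfamilies with linearly independent normals whose intersection meets $B$, the empty subfamily included. This follows by induction: adding a new hyperplane $\Pi$ increases the count by at most the number of cells induced on $\Pi$ that meet $B\cap\Pi$. Hence the expectation is at most $\sum_{k=0}^d I_k$, where
$$I_k=\frac{\alpha^k}{k!}\int\biggl(\int_{\mathsf TB}\prod_{j=1}^k|D_{x_j}'(z_j)|\,dz\biggr)d\nu^{\otimes k},\qquad\mathsf Tu=(\langle\phi_j,u\rangle)_{j\le k},$$
and the outer integral is over tuples with independent normals.

For $z\in\mathsf TB$, the section $2B\cap\mathsf T^{-1}z$ contains a translate of $B\cap E$. Put $\varrho_u(dx)=(6R)^{-1}|D_x'(\langle\phi(x),u\rangle)|\,\nu(dx)$, using right derivatives. Fubini's theorem gives
$$I_k\le(6\alpha R)^k\int_{2B}\frac1{k!}\int\frac{[\phi_1,\dots,\phi_k]}{\operatorname{vol}_{d-k}(B\cap E)}\,d\varrho_u^{\otimes k}\,du.\tag{13}$$

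Convexity and subadditivity imply
$$|z'|\,|D_x'(z)|\le D_x(|z|+|z'|)-D_x(z)\le D_x(z)+2D_x(z').$$
As $\mathcal D\le4R$ on $2B$, we get $\int|\langle\phi,w\rangle|\,d\varrho_u\le1$ for $u\in2B$ and $w\in B$. So the zonoid of $\varrho_u$ is contained in $\frac12B^\circ$.

The polar of $B\cap E$ within $E$ is $B^\circ|E$. Apply in (13) the lower bound of (11), then (12) with $K=B^\circ$, and finally the upper bound of (11). We obtain
$$I_k\le(6\alpha R)^kC^d(d-k)!\,\operatorname{vol}(2B)\operatorname{vol}\bigl(\tfrac32B^\circ\bigr)\le C^d\frac{(6\alpha R)^k}{k!}.$$
We conclude by using $\sum_{k\le d}y^k/k!\le e^d\max\{1,y/d\}^d$. ∎

*Proof of Theorem 10.* Constants now depend only on $A$. Put $u=\theta'-\theta$ and $f_u=\zeta_u-1$. Then $|f_u|\le A$, $\|f_u\|^2\le A\mathcal D(u)/4$ and $|f_u-f_v|\le\frac A2|\lambda_{\theta+u}-\lambda_{\theta+v}|$. By (2) and (10),
$$\frac12\ln\frac{L(\theta+u,X)}{L(\theta,X)}\le\pi(f_u)-\frac{\mathcal D(u)}{16A}.\tag{14}$$
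Theorem 3, applied to a constant sequence of models, shows that the supremum of the likelihood over a box almost surely equals its supremum over rational $u$ in that box. Since $\mathcal D$ is continuous, it suffices to prove (i) for rational $u$.

Fix $R\ge d$, and let $\mathbb B$ be the set of rational points of $B_R\cap(\Theta-\theta)$. Let $N(\varepsilon)$ be the largest cardinality of a subset of $\mathbb B$ whose distinct points satisfy
$$\sum_{(x,t)\in X}\bigl(\lambda_{\theta+u}(x,t)-\lambda_{\theta+v}(x,t)\bigr)^2>\varepsilon^2.$$
We first prove that
$$\mathbf E\ln N(\varepsilon)\le Cd\ln(2+R/\varepsilon^2),\tag{15}$$
by adapting the random extraction argument of Dudley (1978).

For an observed point $(x,t)$, put $t'=t-\langle\phi(x),\theta\rangle$, and let $\Phi(z)$ be the signed square of $F(x,t'-z)-F(x,t')$. This is a bounded monotone function of $z$. Attach to the point an independent Poisson process of levels on $\mathbb R$, with rate $\kappa$. Each level strictly between $\inf\Phi$ and $\sup\Phi$ is crossed at some $z$ and produces the hyperplane $\langle\phi(x),u\rangle=z$. We ignore the points with $\phi(x)=0$.

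For $z_1<z_2$, monotonicity gives
$$n\int_{\mathbb R}|\Phi(z_2)-\Phi(z_1)|\,dt=\int_{z_1}^{z_2}|D_x'(z)|\,dz.$$
So the hyperplanes have mean measure at most $\kappa A|D_x'(z)|\,dz\,\nu(dx)$. In particular, almost surely none contains a rational point. Hyperplanes with independent normals come from distinct observed points, so by (3), Lemma 11 applies with $\alpha=\kappa A$.

Now condition on $X$ and take $N=N(\varepsilon)$ separated points. Since $(a-a')^2\le2\bigl|a|a|-a'|a'|\bigr|$, any two of them lie in the same cell with probability at most $e^{-\kappa\varepsilon^2/2}$. The number of occupied cells is the sum, over these points, of the reciprocal of the number of points sharing their cell. By Jensen's inequality, its conditional mean is at least $N/(1+Ne^{-\kappa\varepsilon^2/2})$. Choosing $\kappa=2sd/\varepsilon^2$, we obtain for all $s>0$
$$\mathbf P\bigl(\ln N(\varepsilon)\ge sd\bigr)\le2e^{-sd}\bigl(C(1+sR/\varepsilon^2)\bigr)^d.$$
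Integrating this bound gives (15).

Next, attach independent random signs $\epsilon_i$ to the observed points $X_i$, and put
$$\mathcal R=\mathbf E\sup_{u\in\mathbb B}\Bigl|\sum_i\epsilon_if_u(X_i)\Bigr|<\infty,\qquad V=\sup_{u\in\mathbb B}\sum_if_u(X_i)^2.$$
We use symmetrization, contraction and Dudley's entropy bound (Ledoux and Talagrand, 1991, Chapters 4, 6 and 11). Symmetrization holds for Poisson processes because the difference of two independent copies is a randomly signed process of twice the intensity. The first two tools give
$$\mathbf E\sup_{\mathbb B}|\pi(f_u)|\le2\mathcal R,\qquad\mathbf EV\le C(R+\mathcal R).$$
Since $f_0=0$, the third gives
$$\mathcal R\le C\,\mathbf E\int_0^{C\sqrt V}\sqrt{\ln N(\varepsilon)}\,d\varepsilon\le C\sqrt{dR}+C\sqrt{d\,\mathbf EV}.$$
For the last inequality, we split the integral at $\sqrt R$ and used (15) and the Cauchy–Schwarz inequality. As $R\ge d$, it follows that $\mathcal R\le C\sqrt{dR}$.

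The concentration inequality of Reynaud-Bouret (2003) applies to $\Sigma=\sup|\pi(f)|$ over any countable class with $\|f\|\le\sigma$ and $|f|\le B$. It gives $\Sigma\le2\mathbf E\Sigma+C(\sigma\sqrt s+Bs)$ with probability at least $1-e^{-s}$. In our case, this reads
$$\sup_{u\in\mathbb B}|\pi(f_u)|\le C\bigl(\sqrt{R(d+s)}+s\bigr).$$
Use it with $R=2^j(d+y)$ and $s=y+j+1$, for all $j\ge0$. For each $u$, choose the smallest $j$ with $u\in B_R$. With probability at least $1-e^{-y}$, all rational $u$ then satisfy
$$\pi(f_u)\le C(d+y)+\frac{\mathcal D(u)}{32A}.$$
Together with (14), this proves (i).

For (ii), let $\theta_0+B_d\subset\Theta$. For $u\in B_d$, the likelihood ratio of $\theta_0+u$ to $\theta_0$ has second moment at most $e^{Ad}$ under $\theta_0$. For a positive integer $k$, subadditivity gives $kB_{d/k^2}\subset B_d$. Averaging over $u$ uniform in $B_d$, the Cauchy–Schwarz inequality and Fubini's theorem yield
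$$\frac1{\operatorname{vol}B_d}\int_{B_d}\mathbf P_{\theta_0+u}\bigl(\bar\theta-\theta_0-u\in B_{d/k^2}\bigr)\,du\le e^{Ad/2}k^{-d/2}.$$
This is at most $1/2$ when $k\ge4e^A$. ∎

**Remark 12.** Let $d$ and $A$ be fixed, while $F$ and $\phi$ vary arbitrarily with $n$. By John's theorem, we can choose $\varphi_n$ so that $\varphi_n^{-1}B_1$ lies between the Euclidean balls of radii $1$ and $\sqrt d$. Convexity, subadditivity and (10) then imply $(\mathcal C_2)$ and $(\mathcal C_3)$. So if $\theta$ is an interior point and $\varphi_n\to0$, finite-dimensional convergence is the only hypothesis of Theorem 5 left to check. For $d=1$ and a linear transition with $n\delta_n\to0$, we recover the limit law and the moments obtained by Amiri and Dachian (2026).

### 4.2 Transition of unknown length

The MLE studied by Amiri and Dachian uses the true length of the transition, which we now estimate too. We observe $n$ independent Poisson processes on $[0,\tau]$ with intensity
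$$\psi(t)+rF\Bigl(\frac{t-\theta}\delta\Bigr),\qquad(\theta,\delta)\in[\alpha,\beta]\times[0,\tau-\beta].$$
Here $0<\alpha<\beta<\tau$, the function $\psi$ is continuous and positive, $r>-\min\psi$ is nonzero, and $F$ is a continuous distribution function supported by $[0,1]$, with mean $\bar F$. For $\delta=0$, the transition is $\mathbb 1_{\{t\ge\theta\}}$. The *center* of the transition is $\theta+\bar F\delta$.

Let the true values be $\theta\in(\alpha,\beta)$ and $\delta=w_0/n$, with $w_0\ge0$. Put $\ell_{u,w}(t)=\psi(\theta)+rF((t-u)/w)$, let $Y$ be a Poisson process on $\mathbb R$ with intensity $\ell_{0,w_0}$, and define
$$\ln Z(u,w)=\sum_{t\in Y}\ln\frac{\ell_{u,w}(t)}{\ell_{0,w_0}(t)}+r\bigl(u+\bar F(w-w_0)\bigr),\qquad u\in\mathbb R,\ w\ge0.$$

**Theorem 13.** *The joint MLE $(\hat\theta_n,\hat\delta_n)$ has the following properties.*

* *All moments of $n|\hat\theta_n-\theta|$ and $n\hat\delta_n$ are bounded in $n$.*
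* *Almost surely, $u+\bar Fw$ takes a single value $\xi$ on the maximizers of $Z^*$. We have $n(\hat\theta_n+\bar F\hat\delta_n-\theta)\Longrightarrow\xi$, with convergence of all polynomial moments.*
* *If $w_0=0$, the likelihood ratio statistic for testing that the change is abrupt has a finite limit:*
$$\frac{\sup L}{\sup_{\delta=0}L}\Longrightarrow\frac{\sup Z^*}{\sup_uZ(u,0)}.$$

*Proof.* The level sets of $(\theta,\delta)\mapsto F((t-\theta)/\delta)$ are cut out by the half-planes $t-\theta-s\delta\ge0$. The model is therefore monotone, including on the boundary $\delta=0$.

Write the parameter as $(\theta+u/n,w/n)$. The superposed process, centered at $\theta$ and dilated by $n$, converges to $Y$ in total variation on bounded intervals. Together with the continuity of $\psi$, this gives $(\mathcal C_1)$.

The quantity $H_n=2b_n$ is uniformly comparable to $\int(\ell_{u,w}-\ell_{u',w'})^2dt$, which gives $(\mathcal C_2)$. The function $\int(\ell_{u,w}-\ell_{0,0})^2dt$ is continuous, homogeneous of degree one and positive away from the origin. With the triangle inequality, this gives $(\mathcal C_3)$.

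So Theorem 5 applies. When $w_0=0$, it also applies to the submodel $\delta=0$. The two suprema converge jointly, because both are approximated by finite maxima.

It remains to prove that the center $z=u+\bar Fw$ is unique. For a finite configuration $\mathbf t$, let $S_{\mathbf t}$ be the upper semicontinuous extension, from $w>0$, of $\sum_{t\in\mathbf t}\ln\ell_{u,w}(t)$. Take $\mathbf t=Y\cap(-2R,2R)$. For transitions $[u,u+w]$ contained in $(-2R,2R)$, the function $\ln Z^*$ equals $S_{\mathbf t}+rz$ up to a constant.

Let $\mathscr N_R$ be the set of configurations in $(-2R,2R)$ for which the maximum over these transitions is attained by two transitions contained in $(-R,R)$ and having different centers. It suffices to show that $\mathscr N_R$ has probability zero for each integer $R$. The empty configuration does not belong to it, since $r\ne0$.

We have $S_{s\mathbf t}(su,sw)=S_{\mathbf t}(u,w)$ for $s>0$. So if $s\mathbf t\in\mathscr N_R$, two transitions in $(-R/s,R/s)$, with centers $z_s<z_s'$, maximize $S_{\mathbf t}+srz$ among the transitions in $(-2R/s,2R/s)$.

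Take two such values $s<s'<2s$. The maximizers of each problem are admissible in the other one. Adding the optimality inequalities shows that the intervals $(z_s,z_s')$ and $(z_{s'},z_{s'}')$ are disjoint. Thus each ray $\{s\mathbf t:s>0\}$ meets $\mathscr N_R$ in a countable set. In polar coordinates, $\mathscr N_R$ is therefore Lebesgue-null for each number of points. Given this number, the Poisson configuration has a density, which concludes the proof. ∎

## 5 Conclusion and discussion

In monotone models, the MLE can be studied from the same kind of information as the BEs: finite-dimensional limits and Hellinger distances. The common direction of the transitions, which Amiri and Dachian (2026) used to bound one modulus of continuity, thus reflects a principle valid in every dimension and for several observation schemes. For Poissonian change-planes, the same structure makes the MLE rate optimal with a constant independent of the dimension.

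Some questions remain. When the limiting likelihood has several maximizers, Theorem 5 locates the limit points of the MLE but does not say how ties are broken. Densities that are monotone only up to a smooth factor, such as many location densities with jumps, are not covered as stated, and neither are models whose level sets in the parameter space are curved. Finally, we do not know whether the constant in Theorem 10 can be chosen independent of $A$.
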